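# The Complexity of Sketching Coverage Functions from Value Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Every coverage function on $n$ items is approximated everywhere, within factor $1+\gamma$, by a coverage function of size $\mathrm{poly}(n,1/\gamma)$. Feldman and Kothari gave a fully polynomial algorithm that achieves this factor on most inputs. They pointed out that no subexponential-time algorithm is known for finding the everywhere-accurate coverage function, even with value queries.

We show that brute force is nearly optimal for this problem. Under the randomized Exponential Time Hypothesis (ETH), there is an absolute constant $\gamma>0$ for which it requires time $2^{n^{1-o(1)}}$. Queries may be adaptive and are answered exactly, and the size of the output is unrestricted. The obstacle is computational, since $2^{\tilde O(\sqrt n)}$ queries suffice. Under non-uniform ETH, we also show that polynomial time cannot achieve even the factor $n^{\theta/\log\log n}$, for an absolute constant $\theta>0$.

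## 1 Introduction

For $S,T\subseteq[n]$, let $\mathsf{OR}_T(S)$ be $1$ if $S$ meets $T$ and $0$ otherwise. A *coverage function* is a sum $c=\sum_{T\ne\emptyset}\beta_T\,\mathsf{OR}_T$ with all $\beta_T\ge0$. Its *size* is the number of non-zero coefficients, which can be exponential in $n$. Badanidiyuru et al. [BDF+12] proved that there is always a coverage function $h$ of size $\mathrm{poly}(n,1/\gamma)$ with $h\le c\le(1+\gamma)h$ at every point. Their construction samples from the coefficients of $c$. A valuation, however, is often available only through its values.

Feldman and Kothari [FK14] showed that uniform random examples suffice to achieve the factor $1+\gamma$ on a $1-\delta$ fraction of the points, in time $\mathrm{poly}(n,1/\gamma,1/\delta)$. This is learning in the PMAC model of Balcan and Harvey [BH12]. They presented their theorem as an efficient relaxation of the sketch of [BDF+12], and left open whether the sketch itself can be computed from value queries in subexponential time. Here we ask whether that relaxation is necessary.

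### 1.1 Our Results

An *$\alpha$-sketcher* is a randomized algorithm that makes exact value queries to a coverage function $c$. With probability at least $2/3$, it must output the list of non-zero coefficients of a coverage function $h$ with $h\le c\le\alpha h$ everywhere.

#### 1.1.1 Factors close to one

Querying all $2^n$ values reveals the coefficients of $c$, so the sketch of [BDF+12] can be found in time $2^{O(n)}$. Our first theorem shows that the exponent is nearly optimal.

**Theorem 1.1.** *Assume randomized ETH. There is an absolute constant $\gamma>0$ such that, for every $\epsilon>0$, no $(1+\gamma)$-sketcher runs in time $2^{n^{1-\epsilon}}$.*

Taking $\delta<2^{-n}$ gives a consequence for *proper* PMAC learning, in which the hypothesis must be a coverage function. The PMAC algorithm of [FK14] is not proper.

**Corollary 1.2.** *Assume randomized ETH. For the same $\gamma$ and every $\epsilon>0$, coverage functions cannot be properly PMAC learned over the uniform distribution in time $\mathrm{poly}(n)\cdot2^{(\log(1/\delta))^{1-\epsilon}}$, even with value queries.*

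No query lower bound could prove Theorem 1.1. Approximate inclusion–exclusion [LN90] shows that $2^{\tilde O(\sqrt n)}$ queries determine $c$ within factor $1+\gamma$. In the same time it produces an approximation that need not be a coverage function (Fact 2.1). So Theorem 1.1 separates time from query complexity, and proper from improper approximation.

#### 1.1.2 Large factors

The problem remains hard for almost polynomial factors.

**Theorem 1.3.** *Assume non-uniform ETH. There is an absolute constant $\theta>0$ such that:*

1. *no $n^{\theta/\log\log n}$-sketcher runs in polynomial time, or even in time $n^{\log n}$;*
2. *for every constant $\alpha\ge2$, no $\alpha$-sketcher runs in time $2^{n^{\theta/\log\alpha}}$.*

#### 1.1.3 Techniques

We associate with a satisfiable formula a coverage function whose sets $T$ encode probabilistically checkable proofs (PCPs). Every accurate sketch then contains a nearly correct proof. The difficulty is to answer the value queries without knowing a proof.

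A zero-knowledge PCP lets us estimate each value to very high precision. Estimates alone do not suffice. Exact answers allow an algorithm to recover a set with a non-zero coefficient, however small that coefficient is [CH12]. We therefore add a random coverage function of low degree and tiny total weight. This makes estimates indistinguishable from exact answers (Section 3).

To obtain large factors we take a tensor product of $r$ instances. We can answer queries to the product if we know satisfying assignments for all but one of the instances. A good sketch solves at least half of them, and the sketcher cannot tell which assignment we lack. This yields small circuits for satisfiability (Section 4).

The exponent in Theorem 1.1 needs a PCP whose length and zero-knowledge bound are both almost linear. We construct one in Section 5.

### 1.2 Related Work

Chakrabarty and Huang [CH12] reconstruct a coverage function exactly from value queries, in time polynomial in $n$ and its size. Hard instances must therefore be large. Goemans et al. [GHIM09] approximate any monotone submodular function everywhere within $\tilde O(\sqrt n)$ in polynomial time. Their nearly matching lower bound does not apply to coverage functions. Chierichetti et al. [CGK+26] show that constant-accuracy sketches of coverage functions take $\tilde\Theta(n^2)$ bits.

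Bhaskar and Kumar [BK19] prove that extending a given partial function to a coverage function is NP-hard, and deduce hardness of proper PAC learning. In their setting the algorithm does not choose the points. The oracle lower bounds for maximizing coverage functions in [HS16, BEM17] use approximate answers. Ullman and Vadhan [UV11] encode database records by PCPs to prove cryptographic hardness of generating private synthetic data. Our way of extracting a proof from a sketch, for $r=1$, follows their idea.

Zero-knowledge PCPs go back to Kilian, Petrank and Tardos [KPT97]. Gur, O'Connor and Spooner [GOS24] obtained constant query complexity and perfect zero knowledge with polynomial length. Their theorem could replace Section 5 at the price of a bound $2^{n^{\Omega(1)}}$ in Theorem 1.1. Other borrowed ideas are credited where they are used.

## 2 Preliminaries

Logarithms are to base $2$. A distribution $\mu$ on subsets of $[n]$ defines the coverage function
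$$c_\mu(S)=\Pr_{T\sim\mu}[T\cap S\ne\emptyset].$$

### 2.1 Model and Assumptions

Let $\Gamma=2^{-2n}\mathbb Z$. We require a sketcher to succeed only on targets whose coefficients lie in $\Gamma$ and sum to at most $2$. Each exact answer then has $O(n)$ bits. We always stop a sketcher at its time bound, and we read a malformed output as $h=0$.

Let $N$ denote the number of clauses of a 3CNF formula. *Randomized ETH* says that 3SAT has no bounded-error algorithm running in time $2^{o(N)}$. *Non-uniform ETH* says that it has no circuits of size $2^{o(N)}$. Both follow from the usual formulations by the sparsification lemma [IPZ01].

### 2.2 Approximate Inclusion–Exclusion

The following consequence of Linial and Nisan's method is used only for comparison. Its proof is recalled in Appendix A.

**Fact 2.1** ([LN90]). *For $0<\gamma\le1$ and some $d=O(\sqrt n\log(2/\gamma))$, the values of a coverage function $c$ on sets of size at most $d$ determine a function $\tilde c$ with $\tilde c\le c\le(1+\gamma)\tilde c$. It can be evaluated in time $n^{O(d)}$.*

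Any two coverage functions that agree on these sets are thus within factor $1+\gamma$ of each other. One that agrees with the target can be found by an exponentially large linear program.

## 3 Simulating Exact Value Queries

We first show that a few values can be changed by changing only low-degree coefficients. The proof uses the probabilistic polynomial for OR from [BRS91, Tar93].

Fix an integer $\ell\ge1$, and put
$$L=\lceil\log n\rceil+1,\qquad d=8L\ell,\qquad M=(2n+1)^d.$$
Let $\mathcal N$ be the family of non-empty subsets of $[n]$ of size at most $d$, so that $|\mathcal N|\le M$. For $\xi\in\mathbb R^{\mathcal N}$ write $\nu_\xi=\sum_{T\in\mathcal N}\xi_T\mathsf{OR}_T$.

**Lemma 3.1.** *Let $\mathcal S$ be a family of at most $2^\ell$ non-empty sets, and let $S_0\in\mathcal S$. There is $e\in\mathbb Z^{\mathcal N}$ with $\|e\|_1\le M$ such that $\nu_e(S_0)=1$ and $\nu_e$ vanishes on the rest of $\mathcal S$.*

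*Proof.* Let $z_i(S)$ indicate that $i\notin S$. Let $y_i(S)$ indicate that $i\in S\triangle S_0$, so $y_i$ is either $z_i$ or $1-z_i$. Choose $j\in[L]$ uniformly, and put each item in a set $J$ independently with probability $p=2^{-j}$. The function $1-\sum_{i\in J}y_i$ equals $1$ at $S_0$.

Suppose that $|S\triangle S_0|=t\ge1$. For $j=\lceil\log t\rceil+1$ we have $1/4<tp\le1/2$. For this $j$, the function vanishes at $S$ with probability $tp(1-p)^{t-1}\ge1/8$. So a product $P$ of $d$ independent such functions is non-zero at $S$ with probability at most $(1-1/(8L))^d\le\exp(-\ell)$. By a union bound, some $P$ vanishes at $\emptyset$ and on $\mathcal S\setminus\{S_0\}$.

Expand $P$ as a multilinear polynomial in $z$. It has degree at most $d$ and integer coefficients of total absolute value at most $M$. Substitute $\prod_{i\in T}z_i=1-\mathsf{OR}_T$. The resulting constant term is $P(\emptyset)=0$. ∎

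Random coefficients hide such changes, much as noise flooding does in cryptography. Say that a coverage function $h$ is *$\alpha$-good for $\mu$* if, at every point,
$$h\le c_\mu+1/n\qquad\text{and}\qquad c_\mu\le\alpha h+1/n.$$
Set $\lambda=\lceil C\ell\log^2n\rceil$, where $C$ is a sufficiently large absolute constant.

**Lemma 3.2.** *Let $\mathcal A$ be an $\alpha$-sketcher on $n$ items with running time $2^\ell$, and suppose $\lambda\le n$. There are an oracle algorithm $\mathcal B$ with running time $2^{O(\lambda)}$ and, for each $\mu$, a distribution $\mathcal H_\mu$ with the following properties.*

1. *A function $h\sim\mathcal H_\mu$ is $\alpha$-good for $\mu$ with probability at least $2/3$.*
2. *If $v:2^{[n]}\to[0,1]$ satisfies $\|v-c_\mu\|_\infty\le2^{-\lambda}$, then the output of $\mathcal B^v$ is within total variation distance $0.01$ of $\mathcal H_\mu$.*

*Proof.* Let $\sigma$ be the largest power of two not exceeding $1/(nM)$. For large $C$ we have $\sigma\ge2^{-\lambda}$, so $\sigma\in\Gamma$. Draw $\xi$ uniformly from the grid $(\Gamma\cap[0,\sigma))^{\mathcal N}$. Then $0\le\nu_\xi\le1/n$.

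Let $\bar c$ be $c_\mu$ with each coefficient rounded down to $\Gamma$, so that $0\le c_\mu-\bar c\le2^{-n}$. Define $\mathcal H_\mu$ as the output distribution of $\mathcal A$ on $\bar c+\nu_\xi$. This is a legal target for every $\xi$, and the first property follows.

Let $\bar v$ be $v$ with each value rounded down to $\Gamma$, and set $\bar v(\emptyset)=0$. Then $\|\bar v-\bar c\|_\infty\le3\cdot2^{-\lambda}$. The algorithm $\mathcal B$ draws $\xi$ and runs $\mathcal A$ on $\bar v+\nu_\xi$.

Fix the coins of $\mathcal A$, and consider a complete transcript $\pi$ of queries and answers. Combining the vectors from Lemma 3.1 gives $e_\pi\in\Gamma^{\mathcal N}$ such that $\nu_{e_\pi}=\bar v-\bar c$ on all queries in $\pi$ and
$$\|e_\pi\|_\infty\le\rho:=3\cdot2^{\ell-\lambda}M.$$
If the oracle $\bar v+\nu_\xi$ produces $\pi$, then so does the oracle $\bar c+\nu_{\xi+e_\pi}$.

Call $\xi$ *interior* if all its coordinates lie in $[\rho,\sigma-\rho)$. Translation by $e_\pi$ maps the interior points injectively into the grid. Hence, for every $\pi$,
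$$\Pr[\xi\text{ is interior and }\bar v+\nu_\xi\text{ produces }\pi]\ \le\ \Pr[\bar c+\nu_\xi\text{ produces }\pi].$$
The distance between the two transcript distributions is therefore at most
$$\Pr[\xi\text{ is not interior}]\le M\cdot\frac{2\rho}{\sigma}\le12nM^3\,2^{\ell-\lambda}.$$
Since $\log M=O(\ell\log^2n)$, this is at most $0.01$ for large $C$. The coins and the transcript determine the output. ∎

## 4 Reduction from Satisfiability

We use the following zero-knowledge PCP, which is constructed in Section 5. A clause is a triple of literals, with repetitions allowed.

**Proposition 4.1.** *There is an absolute constant $0<\kappa<1$ such that the following holds for every $0<\epsilon<1$ and all large $N$. A 3CNF $\phi$ with $N$ clauses can be transformed in polynomial time into a 3CNF $\psi$ on $m=\lceil N^{1+\epsilon}\rceil$ variables so that:*

1. *If $\phi$ is unsatisfiable, every assignment violates at least a $\kappa$ fraction of the clauses of $\psi$.*
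2. *Given an assignment $y$ satisfying $\phi$, one can sample in polynomial time from a distribution $\Pi_{\phi,y}$ on assignments satisfying $\psi$.*
3. *There is a polynomial-time simulator whose input is $\phi$ and a set $K$ of at most $k=\lfloor N^{1-\epsilon}\rfloor$ variables. For every $y$ satisfying $\phi$, its output is distributed as the restriction of $\Pi_{\phi,y}$ to $K$.*

Fix a positive constant $\eta\le\kappa/100$ that is a power of two. We assume throughout that $N$ is large enough that $2m\ge1/\eta$.

### 4.1 The Hard Functions

Let $U$ be the set of the $2m$ literals. Let $\phi_1,\dots,\phi_r$ be formulas with $N$ clauses and satisfying assignments $y_1,\dots,y_r$, and let $\psi_1,\dots,\psi_r$ be their transforms.

Independently for each $j$, form a random set $T_j\subseteq U$. Start with the true literals of an assignment drawn from $\Pi_{\phi_j,y_j}$, and add each other literal independently with probability $\eta$. Take $n\ge(2m)^r$ and regard $U^r$ as a subset of $[n]$. Let $\mu$ be the distribution of $T_1\times\dots\times T_r$.

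For $V\subseteq[n]$, an index $j$, and sets $S_i\subseteq U$ for $i\ne j$, define the *slice of $V$ in direction $j$* as
$$V'=\{u\in U:\ V\text{ meets }S_1\times\dots\times S_{j-1}\times\{u\}\times S_{j+1}\times\dots\times S_r\}.$$
For every $S_j\subseteq U$ we have
$$\mathsf{OR}_V(S_1\times\dots\times S_r)=\mathsf{OR}_{V'}(S_j).\tag{1}$$

### 4.2 Structure of Good Sketches

A set $T\subseteq U$ defines an assignment $x_T$, in which a variable is true exactly when its positive literal lies in $T$. A *test set* is $U$ itself or a subset of $U$ of size at most three.

We say that $h$ *solves coordinate $j$* if some set $V$ with a non-zero coefficient in $h$ has a slice $V'$ in direction $j$, taken with test sets $S_i$, such that $x_{V'}$ violates less than a $\kappa$ fraction of $\psi_j$. There are at most $n^4$ tuples of test sets, so this can be checked in time $\mathrm{poly}(n,\mathrm{size}(h))$. The definition makes sense for arbitrary formulas, and a solved coordinate certifies that $\phi_j$ is satisfiable.

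**Lemma 4.2.** *If $\alpha\le e^{\eta r}$ and $h$ is $\alpha$-good for $\mu$, then $h$ solves at least $r/2$ coordinates.*

*Proof.* Define two non-negative linear functionals on functions $f:2^U\to\mathbb R$. The expectations are over a uniform clause $(u_1,u_2,u_3)$ of $\psi_j$:
$$a_j(f)=\mathbf E\Big[4f(U)+\sum_{i=1}^3\big(f(\{u_i\})+f(\{\bar u_i\})\big)\Big],$$
$$b_j(f)=\mathbf E\Big[f(\{u_1,u_2,u_3\})+2\sum_{i=1}^3f(\{u_i,\bar u_i\})\Big].$$
Both are supported on test sets. Their total weights are $10$ and $7$.

Let $T\ne\emptyset$, and put $t_i=|T\cap\{u_i,\bar u_i\}|$. A clause contributes
$$\mathbf 1[T\cap\{u_1,u_2,u_3\}=\emptyset]+\sum_{i=1}^3\mathbf 1[t_i\ne1]$$
to $a_j(\mathsf{OR}_T)-b_j(\mathsf{OR}_T)$. This is non-negative, and it is at least $1$ if $x_T$ violates the clause. Thus $b_j(\mathsf{OR}_T)\le a_j(\mathsf{OR}_T)\le10$. If $x_T$ violates at least a $\kappa$ fraction of $\psi_j$, then
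$$b_j(\mathsf{OR}_T)\le(1-\kappa/10)\,a_j(\mathsf{OR}_T).$$
These inequalities are trivial for $T=\emptyset$.

Let $Z_j$ be the result of applying $b_1\otimes\dots\otimes b_j\otimes a_{j+1}\otimes\dots\otimes a_r$ to the function $(S_1,\dots,S_r)\mapsto h(S_1\times\dots\times S_r)$. Expand $h$ into its terms, fix the sets $S_i$ for $i\ne j$, and use (1). This shows that $Z_j\le Z_{j-1}$, and that $Z_j\le(1-\kappa/10)Z_{j-1}$ if $j$ is unsolved. If $q$ coordinates are unsolved, it follows that
$$Z_r\le e^{-\kappa q/10}Z_0.\tag{2}$$

Every $T_j$ meets all clauses of $\psi_j$ and all complementary pairs of literals. Hence $\mathbf E\,b_j(\mathsf{OR}_{T_j})=7$ and $\mathbf E\,a_j(\mathsf{OR}_{T_j})=7+3\eta$. The function $c_\mu$ factors on product sets, and $1/n\le\eta^r$. Since $h$ is good,
$$Z_0\le(7+3\eta)^r+\frac{10^r}{n}\le(7+13\eta)^r\le7^re^{2\eta r},$$
$$\alpha Z_r\ge7^r(1-1/n)\ge7^re^{-2\eta}.$$
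With (2), these give $\kappa q/10\le5\eta r\le\kappa r/20$. So $q\le r/2$. ∎

### 4.3 Sketching with One Assignment Missing

**Lemma 4.3.** *Let $\mathcal A$ be an $\alpha$-sketcher on $n\ge(2m)^r$ items with running time $2^\ell$. Suppose that $\alpha\le e^{\eta r}$ and $\lambda\le\eta k$. There is a randomized procedure with running time $2^{O(\lambda)}$ whose input is $\phi_1,\dots,\phi_r$, an index $j$, and satisfying assignments $y_i$ for $i\ne j$, such that:*

1. *it never accepts if $\phi_j$ is unsatisfiable;*
2. *for any satisfiable $\phi_1,\dots,\phi_r$ with satisfying assignments $y_1,\dots,y_r$, its acceptance probability, averaged over $j\in[r]$, is at least $0.3$.*

*Proof.* For a query $S\subseteq[n]$, produce a random bit as follows.

- Sample $T_i$ for all $i\ne j$. Compute the slice $S'$ of $S$ in direction $j$ with respect to these sets.
- If $|S'|>k$, output $1$.
- Otherwise, run the simulator for $\phi_j$ on the variables that occur in $S'$. Add the false literals with probability $\eta$ each, and report whether the resulting set of literals meets $S'$.

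Let $v(S)$ be the average of $O(n4^\lambda)$ such bits, stored in case the query is repeated. The procedure runs $\mathcal B^v$ from Lemma 3.2 and accepts if the output solves coordinate $j$. The running time and the first claim follow.

Now suppose that all the formulas are satisfiable. By (1), $c_\mu(S)=\Pr[T_j\cap S'\ne\emptyset]$. Conditioned on $S'$, our bit has exactly the right bias if $|S'|\le k$. Otherwise its bias is off by at most
$$(1-\eta)^k\le e^{-\lambda}\le2^{-\lambda-1}.$$
We may regard all values of $v$ as drawn in advance. By Hoeffding's inequality and a union bound, $\|v-c_\mu\|_\infty\le2^{-\lambda}$ with probability at least $0.99$.

For each $j$, the output is therefore within distance $0.02$ of $\mathcal H_\mu$. The distribution $\mathcal H_\mu$ does not depend on $j$. By Lemma 4.2, a sample from it solves a uniform coordinate with probability at least $\frac23\cdot\frac12$. So the average acceptance probability is at least $1/3-0.02>0.3$. ∎

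### 4.4 The Lower Bounds

**Theorem 4.4** (Thm. 1.1 restated). *Under randomized ETH, for every $\epsilon>0$, no $(1+\eta)$-sketcher runs in time $2^{n^{1-\epsilon}}$.*

*Proof.* We may assume $\epsilon<1$. Apply Proposition 4.1 with parameter $\epsilon/3$, and take $r=1$, $n=2m$ and $\ell=\lceil n^{1-\epsilon}\rceil$. Then $\lambda=\tilde O(N^{1-2\epsilon/3})$, which is at most $\eta k$ for large $N$.

For $r=1$ the procedure of Lemma 4.3 needs no satisfying assignment. Repeating it a constant number of times decides 3SAT in randomized time $2^{O(\lambda)}=2^{o(N)}$. ∎

For larger $r$ we supply the other assignments as advice. The advice is chosen greedily, as in the argument of Krajíček, Pudlák and Takeuti [KPT91].

**Theorem 4.5** (Thm. 1.3 restated). *Assume non-uniform ETH and let $\theta=\eta/20$. No $n^{\theta/\log\log n}$-sketcher runs in time $n^{\log n}$. For constant $\alpha\ge2$, no $\alpha$-sketcher runs in time $2^{n^{\theta/\log\alpha}}$.*

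*Proof.* Apply Proposition 4.1 with parameter $1/2$, so that $k=\lfloor\sqrt N\rfloor$. Take $n=N^{2r}\ge(2m)^r$.

For the first statement, let $r=\lceil N^{1/10}\rceil$ and $\ell=\lceil\log^2n\rceil$. Then $\log\log n\ge\frac1{10}\log N$, so
$$n^{\theta/\log\log n}\le2^{20\theta r}\le e^{\eta r},\qquad\lambda=O(\log^4n)=\tilde O(N^{2/5}).$$

For the second statement, let $r=\lceil(\log\alpha)/\eta\rceil\le(2\log\alpha)/\eta$. Then $\alpha\le e^{\eta r}$ and $n^{\theta/\log\alpha}\le N^{1/5}$, so $\lambda=\tilde O(N^{1/5})$.

In both cases Lemma 4.3 applies. Fix one satisfying assignment for each satisfiable formula with $N$ clauses. An *advice string* consists of an index $j$ and satisfiable formulas $\phi_i$ for $i\ne j$, together with their assignments. It *serves* $\phi$ if the procedure accepts with probability at least $0.1$ when $\phi_j=\phi$.

Let $\mathcal F$ be any non-empty set of satisfiable formulas. Draw $\phi_1,\dots,\phi_r$ independently and uniformly from $\mathcal F$, and draw $j$ uniformly. The procedure accepts with probability at least $0.3$. By averaging, some fixed advice string gives acceptance probability at least $0.3$ for a uniform $\phi_j\in\mathcal F$. This string serves at least a fifth of $\mathcal F$.

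Start with all satisfiable formulas, remove those that are served, and repeat. There are $2^{O(N\log N)}$ formulas, so $O(N\log N)$ advice strings serve every satisfiable one.

On input $\phi$, run the procedure $O(N\log N)$ times with each of these strings, and accept if any run accepts. Unsatisfiable formulas are always rejected. By a union bound, one choice of coins accepts all satisfiable formulas. This gives circuits for 3SAT of size $2^{O(\lambda)}\le2^{O(\sqrt N)}$, a contradiction. ∎

## 5 An Almost-Linear Zero-Knowledge PCP

We now prove Proposition 4.1. The construction uses routing as in [PS94] and certifies ideal membership by quotient polynomials as in [BS08]. The witness is hidden at a point of high degree over the base field, an idea from secret sharing [CCHC08]. We also use the observation of [GOS24] that local transformations of a proof preserve zero knowledge.

### 5.1 Tools

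Distances in the next two theorems are relative Hamming distances.

**Theorem 5.1** ([Vid11, Theorem 3.2], applied $D-2$ times). *For each $D\ge3$ there is a constant $K_D$ with the following property. Let $\mathcal C$ be a linear code of distance at least $1/2$. The distance of a $D$-dimensional array from $\mathcal C^{\otimes D}$ is at most $K_D$ times the expected distance from $\mathcal C^{\otimes2}$ of its restriction to a uniform axis-parallel two-dimensional plane.*

**Theorem 5.2** (Assignment testers [BGH+06, Din07]). *A circuit can be transformed in polynomial time into a 3CNF on its inputs and auxiliary variables so that the following holds. Every accepted input extends, in deterministic polynomial time, to a satisfying assignment. If an input has distance $\delta$ from the accepted inputs, every extension violates an $\Omega(\delta)$ fraction of the clauses.*

**Theorem 5.3** (Gap amplification [Din07]). *There is an absolute constant $\kappa>0$ such that, for every constant $\kappa'>0$, there is a polynomial-time map $\psi'\mapsto\psi$ on 3CNFs that increases size by at most a constant factor. If every assignment violates at least a $\kappa'$ fraction of $\psi'$, then every assignment violates at least a $\kappa$ fraction of $\psi$. Satisfying assignments of $\psi'$ are sent to satisfying assignments of $\psi$ by an explicit map in which each output bit depends on $O(1)$ input bits.*

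The last sentence records the completeness map in Dinur's proof. Preprocessing copies labels. Powering lists the labels in a constant-radius ball of a constant-degree graph. Composition computes each new label from the labels at the ends of one edge. Only $O(\log(1/\kappa'))$ rounds are needed, and the conversions between 3CNFs and constraint graphs are also local. Without Theorem 5.3, our proof would give Theorem 1.1 with $\gamma$ depending on $\epsilon$.

### 5.2 Equations over a Large Field

Fix a constant $D\ge3$ and let $s=\lceil(3N)^{1/D}\rceil$. Choose distinct primes $d_1,\dots,d_D>4s$ with maximum $\Delta=O_D(s)$. Let $\mathbb F$ be a field of characteristic two with $100D\Delta\le|\mathbb F|\le200D\Delta$, and let $H\subseteq\mathbb F$ have size $s$. Write $\mathcal P_d$ for the polynomials in $\mathbb F[x_1,\dots,x_D]$ of degree less than $d$ in each variable.

Choose an irreducible polynomial $p_j(x_j)$ of degree $d_j$ for each $j$. This takes deterministic polynomial time [Sho90]. Put
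$$I=(p_1,\dots,p_D),\qquad R=\mathbb F[x_1,\dots,x_D]/I.$$
The degrees $d_j$ are pairwise coprime, so $R$ is a field. We represent its elements by polynomials of degree less than $d_j$ in each $x_j$. Successive division by the $p_j$ shows that
$$G\in I\cap\mathcal P_d\quad\Longrightarrow\quad G=\sum_jp_jA_j\ \text{ for some }A_j\in\mathcal P_d.\tag{3}$$

We use two kinds of *line operators*. Both first reduce a polynomial modulo $p_j(x_j)$. The operator $\Lambda_j$ then reduces it modulo $\prod_{a\in H}(x_j-a)$, and the operator $E_{j,a}$ substitutes $x_j=a$. Line operators are $\mathbb F$-linear, do not increase degrees, and map $I$ into $I$. Hence they act on $R$.

**Lemma 5.4.** *From $\phi$ one can construct in polynomial time $O(D^2)$ equations $\Phi_e(w)=0$ in $O(D^2)$ unknowns $w_i\in R$ that are solvable exactly when $\phi$ is satisfiable. Each $\Phi_e$ is a polynomial of degree at most three in the $w_i$ and their images under single line operators. It has $O(s)$ terms, with coefficients in $\mathcal P_s$. A satisfying assignment yields a solution in polynomial time.*

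*Proof.* Place the $3N$ literal occurrences at distinct cells of $H^D$. Let the permutation $\pi$ cycle through the occurrences of each variable, and let $\rho$ cycle through the occurrences in each clause. Both fix the unused cells. Let $t:H^D\to\{0,1\}$ give the value that satisfies each occurrence, with $t=0$ on unused cells.

The formula is satisfiable exactly when some array $u:H^D\to\mathbb F$ satisfies
$$u=u\circ\pi,\qquad\prod_{i=0}^2(u\circ\rho^i-t\circ\rho^i)=0.$$
Indeed, the first condition assigns one value to each variable, and the second gives each clause a true literal. Non-Boolean values can be replaced arbitrarily.

Every permutation of $H^D$ is a product of $2D-1$ permutations, each of which changes only one fixed coordinate (Appendix A). If $\tau$ changes only coordinate $j$, then
$$u\circ\tau=\sum_{a\in H}\mathbf 1[\tau(x)_j=a]\cdot u|_{x_j=a}.$$
Introduce an unknown array for each intermediate stage in computing $u\circ\pi$, $u\circ\rho$ and $u\circ\rho^2$. Expand the constraints, and replace every unknown array and every coefficient array by its interpolant in $\mathcal P_s$. We now have $O(D)$ unknowns $u_i\in\mathcal P_s$ and $O(D)$ conditions of the form "$\Psi(u)$ vanishes on $H^D$", where $\Psi(u)\in\mathcal P_{4s}$.

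Over $R$, the equations $u_i=\Lambda_ju_i$ for all $j$ express that $u_i\in\mathcal P_s$. Write the substitutions in $\Psi$ using $E_{j,a}$. Since $d_j>4s$, evaluating $\Psi(u)$ in $R$ then involves no reduction. For each $\Psi$, add unknowns $v_0,\dots,v_D$ and the equations
$$v_0=\Psi(u),\qquad v_j=\Lambda_jv_{j-1}\quad(1\le j\le D),\qquad v_D=0.$$
These are solvable exactly when $\Psi(u)$ vanishes on $H^D$. ∎

The expressions $\Phi_e$ can also be evaluated on a tuple $W$ of polynomials, and this commutes with reduction modulo $I$. If $W$ has individual degrees less than $|\mathbb F|$, then the value $\Phi_e(W)(x)$ depends only on the values of $W$ on the axis-parallel lines through $x$.

### 5.3 The Proof and Its Simulator

Given a solution $w$, choose each $W_i$ uniformly among the polynomials in $\mathcal P_{3\Delta}$ congruent to $w_i$ modulo $I$. Then $\Phi_e(W)\in I\cap\mathcal P_{10\Delta}$. For each $e$, choose $Q_{e,1},\dots,Q_{e,D}\in\mathcal P_{12\Delta}$ uniformly subject to
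$$\Phi_e(W)=\sum_jp_jQ_{e,j}.\tag{4}$$
Such polynomials exist by (3). The *honest table* lists the values of all $W_i$ and $Q_{e,j}$ at each point of $\mathbb F^D$. It can be sampled in polynomial time by linear algebra.

**Lemma 5.5.** *Let $B\subseteq\mathbb F^D$ satisfy $D|\mathbb F||B|<s^D$. The restriction of the honest table to $B$ can be sampled exactly, in polynomial time, without knowing $w$.*

*Proof.* The axis-parallel lines through $B$ contain fewer than $s^D$ points. So some non-zero $g_0\in\mathcal P_s$ vanishes on all of them. It is non-zero in the field $R$. Multiplying it by the representative of its inverse gives $g\in\mathcal P_{2\Delta}$ that vanishes on these lines and satisfies $g\equiv1\pmod I$.

The simulator chooses each $W'_i$ uniformly in $I\cap\mathcal P_{3\Delta}$. It then chooses the $Q'_{e,j}\in\mathcal P_{12\Delta}$ uniformly subject to
$$\sum_jp_jQ'_{e,j}=\Phi_e(W')-g\,\Phi_e(0).$$
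The right side lies in $I\cap\mathcal P_{10\Delta}$, so this is possible for every $\phi$. The simulator outputs the values of $(W',Q')$ on $B$.

We couple this with the honest table. Set $W=W'+gw$. This has the honest distribution and agrees with $W'$ on all axis-parallel lines through $B$. The polynomial
$$G_e=\Phi_e(W)-\Phi_e(W')+g\,\Phi_e(0)$$
therefore vanishes on $B$. It also lies in $I\cap\mathcal P_{10\Delta}$.

By (3), write $G_e=\sum_jp_jA_{e,j}$ and $1-g=\sum_jp_jC_j$, with $A_{e,j}\in\mathcal P_{10\Delta}$ and $C_j\in\mathcal P_{2\Delta}$. Define
$$Q_{e,j}=Q'_{e,j}+gA_{e,j}+G_eC_j\ \in\ \mathcal P_{12\Delta}.$$
Then $Q$ agrees with $Q'$ on $B$. Moreover,
$$\sum_jp_j(Q_{e,j}-Q'_{e,j})=gG_e+(1-g)G_e=G_e,$$
so $Q$ satisfies (4). For fixed $W'$, the map $Q'\mapsto Q$ is a translation between the two affine solution spaces. Thus $(W,Q)$ has the honest distribution. ∎

### 5.4 Local Verification

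Let $\mathrm{Pl}(x)$ be the union of the axis-parallel two-dimensional planes through $x$. It has at most $D^2|\mathbb F|^2$ points. The *test at $x$* reads a table on $\mathrm{Pl}(x)$ and makes two checks:

- on each plane, every component of the table has individual degrees less than $12\Delta$;
- all equations (4) hold at $x$.

Some table passes this test: take $W=0$ and suitable constants $Q_{e,j}$, using $p_1(x_1)\ne0$. For a table $Y$, let $\delta_x|\mathbb F|^2$ be the least number of points at which $Y$ must be changed to pass the test at $x$.

**Lemma 5.6.** *If $\phi$ is unsatisfiable, every table $Y$ satisfies $\mathbf E_x\delta_x=\Omega_D(1)$.*

*Proof.* Apply Theorem 5.1 to each of the $O(D^3)$ components, with the Reed–Solomon code of degree less than $12\Delta$. It gives a tuple $Y^*=(W^*,Q^*)$ of polynomials in $\mathcal P_{12\Delta}$ that differs from $Y$ on an $O_D(\mathbf E_x\delta_x)$ fraction of the points.

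Suppose that $\mathbf E_x\delta_x$ is sufficiently small in terms of $D$. By Markov's inequality, at least three quarters of the points $x$ have both of the following properties: $\delta_x<1/4$, and $Y$ differs from $Y^*$ on fewer than $|\mathbb F|^2/4$ points of $\mathrm{Pl}(x)$.

For such $x$, the nearest passing table agrees with $Y^*$ on more than half of each plane through $x$. Distinct bivariate polynomials of individual degrees less than $12\Delta$ agree on at most a $24\Delta/|\mathbb F|<1/2$ fraction of a plane. So the two tables coincide on $\mathrm{Pl}(x)$, and $Y^*$ satisfies (4) at $x$.

For $Y^*$, the difference between the two sides of (4) lies in $\mathcal P_{37\Delta}$. If it were non-zero, it would vanish on at most a $37D\Delta/|\mathbb F|<3/4$ fraction of the points. Hence (4) holds identically, and $W^*\bmod I$ solves the equations of Lemma 5.4. This contradicts unsatisfiability. ∎

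*Proof of Proposition 4.1.* Encode the table entry at each point by an explicit binary linear code of constant rate and constant relative distance. For each $x$, take a circuit that checks that the blocks on $\mathrm{Pl}(x)$ are codewords whose contents pass the test at $x$. The coefficients of (4) at $x$ are hardwired. The circuit has size polynomial in $|\mathbb F|$, with an exponent independent of $D$.

Apply Theorem 5.2 to each circuit, using separate auxiliary variables. Repeat the resulting formulas so that their clause counts are within a factor of two of each other, and let $\psi'$ be their conjunction. For an absolute constant $C_0$, its size is
$$O_D(|\mathbb F|^{D+C_0})=O_D(N^{1+C_0/D}).$$

*Soundness.* Given an assignment to $\psi'$, decode each block to a nearest codeword, obtaining a table $Y$. Any other codeword is at constant relative distance from that block. So the input of the circuit at $x$ has distance $\Omega_D(\delta_x)$ from the accepted inputs. If $\phi$ is unsatisfiable, Lemma 5.6 and Theorem 5.2 show that an $\Omega_D(1)$ fraction of $\psi'$ is violated. Theorem 5.3 now gives $\psi$, with the absolute gap $\kappa$ and size $O_D(N^{1+C_0/D})$.

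*Completeness.* To sample from $\Pi_{\phi,y}$, encode an honest table and apply the completeness maps of Theorems 5.2 and 5.3.

*Simulation.* Each variable of $\psi$ is an efficiently computable function of the table on $O_D(1)$ known sets $\mathrm{Pl}(x)$. Any $k$ variables are thus determined by $O_D(ks^2)$ points. Lemma 5.5 applies for all $k$ up to $\Omega_D(s^{D-3})=\Omega_D(N^{1-3/D})$.

Choose $D>\max\{C_0,3\}/\epsilon$, and add unused variables, set to false in $\Pi_{\phi,y}$, until there are exactly $m$. ∎

## 6 Conclusions

Under randomized ETH, finding a coverage function that approximates a given one everywhere takes nearly exponential time, even at constant accuracy and with exact value queries. Under non-uniform ETH, polynomial time does not achieve an almost polynomial factor. Both lower bounds rely on the output being a coverage function.

Three questions remain.

1. Can the bound in Theorem 1.1 be raised to $2^{\Omega(n)}$?
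2. Is some factor $n^{\Omega(1)}$ out of reach in polynomial time?
3. Can a hypothesis of arbitrary form achieve a constant factor in polynomial time?

## A Omitted Proofs

*Proof of Fact 2.1.* A shifted and scaled Chebyshev polynomial gives $p$ of degree $d=O(\sqrt n\log(2/\gamma))$ with $p(0)=0$ and $1/(1+\gamma)\le p(t)\le1$ on $[1,n]$. Put $\tilde c(S)=\sum_T\beta_T\,p(|S\cap T|)$, so that $\tilde c\le c\le(1+\gamma)\tilde c$. Writing $p(t)=\sum_{i=1}^dp_i\binom ti$, we have
$$\tilde c(S)=\sum_{V\subseteq S,\ 1\le|V|\le d}p_{|V|}\sum_{T\supseteq V}\beta_T.$$
By inclusion–exclusion, the inner sum equals $\sum_{S'\subseteq V}(-1)^{|S'|+1}c(S')$. ∎

*Factoring permutations of $H^D$.* This is the classical Clos–Beneš routing argument. We show by induction that the sequence of directions $1,2,\dots,D,\dots,2,1$ suffices. The case $D=1$ is trivial.

Given $\pi$, form a bipartite multigraph on two copies of $H^{D-1}$. For each $x$, join the last $D-1$ coordinates of $x$ to those of $\pi(x)$. The graph is $|H|$-regular, so by König's theorem its edges can be properly colored by $H$ in polynomial time.

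First change the first coordinate of each $x$ to the color of its edge. Next, in each hyperplane $x_1=a$, carry out the perfect matching of color $a$ using the induction hypothesis. Finally, change the first coordinate to $\pi(x)_1$. Each step is a permutation because the coloring is proper. ∎
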